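# Adaptive Stochastic MPC of Stable Linear Systems under Unknown Process and Sensor Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stochastic MPC (SMPC) learns chance constraints from noise samples. Such samples are unavailable when the state is seen only through a noisy sensor. We determine what can still be learned, and how fast. The plant is known, stable and observable, with an invertible state matrix. The process and sensor noises are independent, i.i.d. and zero-mean, with known bounds and unknown distributions. The zero input is strictly robustly feasible.

We design an output-feedback SMPC scheme that satisfies chance state constraints and hard input constraints at every time step. Its average cost converges to that of the best causal policy that knows both distributions, provided the constraint normals are orthogonal to an explicit subspace. For any other normal, every safe controller has linear regret on a simple setpoint problem.

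Under the same orthogonality condition, the regret against Lipschitz policies with exponentially fading memory is $O(T\sqrt{\log\log T/\log T})$. It improves to $O(T\log\log T/\log T)$ if the constraints act on measured outputs or the noise covariances are identifiable. On the setpoint problem we prove matching lower bounds, including the iterated logarithm, for measured outputs and for almost every constraint direction. The results are statistical: the scheme is not claimed to be computationally efficient.

## 1. Introduction

Stochastic model predictive control allows rare constraint violations in exchange for better performance. The right trade-off depends on the noise distribution, which is seldom known. Stamouli et al. [2022] learn a moment-based constraint tightening online, with a guarantee that is uniform over time. They ask how to remove the conservatism of moment bounds and fixed feedback gains, and what regret an unknown distribution causes.

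Their scheme recovers each noise vector exactly from two consecutive states. State measurements are also used in the regret analysis of distributionally robust SMPC by Pfefferkorn et al. [2023], and in the $\tilde O(\sqrt T)$ bound of Hutchinson et al. [2026] for chance-constrained control with unknown dynamics. With a noisy sensor, the controller sees neither noise, and it cannot tell whether a constraint was violated. The distribution-free output-feedback scheme of Vogel et al. [2025] assumes separate samples of both noises, and its authors leave the removal of this assumption open.

Related estimation problems have a long history. Identification of noise covariances from outputs is studied by Mehra [1970], Odelson et al. [2006] and Rajamani and Rawlings [2009], and identification of higher moments by Kost et al. [2023]. Deconvolution with an unknown error distribution builds on Kotlarski [1967]. Gassiat et al. [2020, 2022] and Capitao-Miniconi et al. [2024] prove identifiability for light-tailed signals, and the last two papers estimate smooth densities at rates that are powers of $\log\log T/\log T$. These results do not say which constraints on a hidden state can be certified under feedback, or at what cost.

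Under the assumptions of Section 2, this paper makes three contributions.

i) We find a subspace $\mathcal S$ that decides learnability. One controller is always safe, and it is asymptotically optimal among all causal policies when the constraint normals are orthogonal to $\mathcal S$. The noises need not have densities, and the process noise distribution need not be identifiable.

ii) For such constraints, we bound the regret against Lipschitz fading-memory policies, uniformly over the noise distributions. The main step transfers information from $n+1$ consecutive outputs to the growing windows used by feedback, with no loss in rate.

iii) We prove lower bounds for a setpoint problem. For almost every constraint direction, its minimax regret has exactly one of the orders
$$T\,\frac{\log\log T}{\log T},\qquad T\sqrt{\frac{\log\log T}{\log T}},\qquad T,$$
and two linear-algebra tests on the plant decide which.

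Appendix A contains all proofs.

## 2. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with state $x_t\in\mathbb R^n$ and output $y_t\in\mathbb R^p$. The sequences $(w_t)_{t\in\mathbb Z}$ and $(v_t)_{t\in\mathbb Z}$ are independent of each other. Each is i.i.d. and zero-mean, with $\|w_t\|_\infty\le a_w$ and $\|v_t\|_\infty\le a_v$ for given $a_w,a_v>0$. We write $\theta$ for the pair of noise distributions and $\Theta$ for the set of all such pairs. The plant runs with zero input before time $0$, and measurements begin at time $0$.

The input must lie in a compact polytope $\mathcal U$ containing the origin. The state must satisfy
$$\Pr(g_j^Tx_t>h_j)\le\alpha_j,\qquad j=1,\dots,n_x, \tag{2}$$
where $\alpha_j\in(0,1)$. The stage cost is
$$\ell(x,u)=(x-x_{\rm target})^TQ(x-x_{\rm target})+u^TRu,\qquad Q,R\succeq0.$$

As in tube-based MPC [Mayne et al., 2005], write $x_t=\bar x_t+e_t$, where
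$$\bar x_{t+1}=A\bar x_t+Bu_t,\quad \bar x_0=0,\qquad e_t=\sum_{k\ge0}A^kGw_{t-1-k}.$$
Let $\mathcal E$ be the set of values of $e_t$ allowed by the noise bound.

**Assumption 1.** Everything except $\theta$ is known. The matrix $A$ is Schur stable and invertible, and $(A,C)$ is observable. Moreover, $h_j>\max_{e\in\mathcal E}g_j^Te$ for every $j$.

The purified output $z_t=y_t-C\bar x_t=Ce_t+v_t$ [Ben-Tal et al., 2006] is available to the controller and does not depend on the inputs. Every causal output-feedback policy has the form $u_t=\pi_t(\zeta,z_0,\dots,z_t)\in\mathcal U$, where $\zeta$ is an independent uniform seed. For $\Lambda\ge1$, a policy is **$\Lambda$-regular** if
$$\|\pi_t(\zeta,z)-\pi_t(\zeta,z')\|\le\Lambda\sum_{k=0}^te^{-k/\Lambda}\|z_{t-k}-z'_{t-k}\|$$
for all $t,\zeta,z,z'$. Open-loop policies are regular, and so are stable linear filters of $z$ followed by projection onto $\mathcal U$.

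Put $J_T(\pi,\theta)=\mathbb E_\theta\sum_{t<T}\ell(x_t,u_t)$. The benchmark $J_T^*(\theta)$ is its infimum over all policies that satisfy (2) under $\theta$ for $0\le t\le T$. The benchmark $J_T^\Lambda(\theta)$ restricts this infimum to $\Lambda$-regular policies. Both benchmarks know $\theta$.

A controller is **safe** if it satisfies (2) for every $t\ge0$ and every $\theta\in\Theta$. We seek a safe controller whose cost approaches the benchmarks.

Throughout, $c$ and $M$ denote small and large positive constants that may change between uses. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the known data.

## 3. Noise That the Outputs Hide

A disturbance may stay invisible for several steps and then look like a new disturbance. Define
$$\mathcal V_l=\{a\in\operatorname{im}G:\ Ca=CAa=\dots=CA^{l-1}a=0,\ \ A^la\in\operatorname{im}G\},$$
$$\mathcal S=\operatorname{span}\{A^ka:\ a\in\mathcal V_l,\ 0\le k<l\}.$$
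For $a\in\mathcal V_l$, the sensor cannot distinguish a disturbance $a$ now from a disturbance $A^la$ arriving $l$ steps later. Note that $\mathcal S\subseteq\ker C$, and that $\mathcal V_l=\{0\}$ for $l\ge n$ by observability.

The second object is the space
$$\mathcal N=\{\Delta=\Delta^T:\ C\Delta=0,\ \ \operatorname{im}(\Delta-A\Delta A^T)\subseteq\operatorname{im}G\}.$$
It consists of the changes in the covariance of $e_t$ that leave the output autocovariances unchanged. Thus $\mathcal N=\{0\}$ is the covariance identifiability condition of autocovariance least squares [Odelson et al., 2006].

If $a\in\mathcal V_l$, then $\sum_{k<l}A^ka(A^ka)^T\in\mathcal N$. Hence $\mathcal N=\{0\}$ implies $\mathcal S=\{0\}$. Section 7 shows that the converse fails. For $g\perp\mathcal S$, set
$$\kappa(g)=\begin{cases}1&\text{if }g\in\operatorname{im}C^T\text{ or }\mathcal N=\{0\},\\ 1/2&\text{otherwise.}\end{cases}$$

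## 4. Chance Constraints under Known Output Statistics

We first suppose that the output moments are known to accuracy $\eta$, and ask how well they determine violation probabilities.

Let $\mathcal O$ be a left inverse of the matrix with block rows $CA,\dots,CA^n$. Define
$$\hat e_t=\mathcal O\,(z_{t+1},\dots,z_{t+n}),\qquad Y_t=c_0\,(z_t,\hat e_t),$$
where $c_0>0$ is chosen so that $\|Y_t\|_\infty\le1/2$ always. Two models $\theta,\theta'$ are **$\eta$-close** if $|\mathbb E_\theta Y_0^\beta-\mathbb E_{\theta'}Y_0^\beta|\le\eta$ for every multi-index $\beta$.

Fix such a pair, and let primes refer to $\theta'$. Write $K_X(\lambda)=\log\mathbb E_\theta e^{\lambda^TX}$ and $\Phi=K_e-K_e'$.

A function of a fixed number of real variables, built from $\theta$ and $\theta'$, is **negligible** if, for some $c>0$ and all small $\eta$, its modulus is at most $\eta^c$ on the ball of radius $c\log(1/\eta)$, uniformly over $\eta$-close pairs. Negligibility is preserved by sums, linear substitutions, integration along segments, and multiplication by functions of at most exponential growth.

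**Lemma 1.** *The function $C\nabla\Phi$, each of its derivatives, and $K_v-K_v'$ are negligible. For $g\perp\mathcal S$, there is a real polynomial of bounded degree*
$$P(\tau)=\sum_{j\ge2}p_j\tau^j,\qquad p_j=O\big(\log^{1-j}(1/\eta)\big),$$
*such that $\Phi(\tau g)-P(\tau)$ is negligible. If $\kappa(g)=1$, one can take $P=0$.*

Under feedback we need the joint distribution of the error and a long window $Z=(z_0,z_{-1},\dots,z_{-d})$. Put
$$\Psi(\lambda,\xi)=\mathbb E_\theta e^{i\lambda^Te_0+i\xi^TZ},\qquad \varphi(\lambda)=\Psi(\lambda,0).$$

**Lemma 2.** *Let $g\perp\mathcal S$ and $\Omega=c\log(1/\eta)$, with $c$ sufficiently small. For small $\eta$, all $d\le\Omega$, and all real $\lambda,\tau,\xi$ with entries of modulus at most $\Omega$,*
$$|\Psi(\lambda,\xi)\varphi'(\lambda)-\Psi'(\lambda,\xi)\varphi(\lambda)|\le3e^{-\Omega}, \tag{3}$$
$$|\Psi(\tau g,\xi)-e^{P(i\tau)}\Psi'(\tau g,\xi)|\le3e^{-\Omega}\max\{1,|e^{P(i\tau)}|\}. \tag{4}$$

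The frequency range does not shrink as $d$ grows, even though the characteristic functions may have zeros. This is what makes the final rates sharp.

**Theorem 1 (Certification from output statistics).** *Let Assumption 1 hold, let $g\perp\mathcal S$, and let $\theta,\theta'$ be $\eta$-close with $\eta$ small. Put $\varepsilon=(\log\Omega/\Omega)^{\kappa(g)}$ and let $d\le\sqrt\Omega$. Suppose $F=F(Z)$ is bounded by $L\ge1$ and is $L$-Lipschitz in the maximum norm. Then, for every $h$,*
$$\Pr\nolimits_{\theta'}(F+g^Te_0>h+ML\varepsilon)\le\Pr\nolimits_\theta(F+g^Te_0>h)+\varepsilon, \tag{5}$$
$$|\mathbb E_\theta F-\mathbb E_{\theta'}F|+\|\mathbb E_\theta[Fe_0]-\mathbb E_{\theta'}[Fe_0]\|\le ML\varepsilon. \tag{6}$$

## 5. Adaptive SMPC under Unknown Output Statistics

The controller replans at the times $t_N=N(N-1)/2$, $N\ge1$, with horizon $N$. Fix $0<\delta<\min_j\alpha_j$ and put $\delta_N=\delta/(N(N+1))$.

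If $t_N>2n$, let $\hat m_\beta$ be the average of $Y_t^\beta$ over $0\le t<t_N-n$, rounded to a multiple of $1/t_N$. Let $\Theta_N$ be the set of $\theta'\in\Theta$ such that
$$|\mathbb E_{\theta'}Y_0^\beta-\hat m_\beta|\le M_0\sqrt{\log(N/\delta)/t_N}\qquad\text{for all }|\beta|\le\log_2t_N. \tag{7}$$
If $t_N\le2n$ or this set is empty, take $\Theta_N=\Theta$.

**Lemma 3.** *For a sufficiently large constant $M_0$, the true model $\theta$ satisfies (7) with probability at least $1-\delta_N$. On that event, for $N$ above a threshold independent of $\theta$, every member of $\Theta_N$ is $N^{-1/2}$-close to $\theta$.*

Choose an ellipsoid $\bar{\mathcal X}_f$ centered at the origin such that $A\bar{\mathcal X}_f\subseteq\bar{\mathcal X}_f$ and $g_j^T(\bar x+e)\le h_j$ on $\bar{\mathcal X}_f\times\mathcal E$ for all $j$. The term $e^TQe$ in the cost need not be identifiable, but no policy affects it. We therefore use the reduced cost $\bar\ell=\ell(\bar x+e,u)-e^TQe$.

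At time $t_N$, the controller solves the following problem over policies $u_k=\pi_k(\zeta,z_0,\dots,z_k)\in\mathcal U$, with time counted from the start of the block:
$$\begin{aligned}\min_\pi\quad&\sup_{\theta'\in\Theta_N,\ \bar x_0\in\bar{\mathcal X}_f,\ e_0\in\mathcal E}\ \mathbb E_{\theta'}\sum_{k<N}\bar\ell_k\\ \text{s.t.}\quad&\Pr\nolimits_{\theta'}(g_j^Tx_k>h_j)\le\alpha_j-\delta_N\quad\text{for all }j,\ k\le N,\text{ and all such }(\theta',\bar x_0,e_0),\\&\bar x_N\in\bar{\mathcal X}_f\quad\text{for all }\bar x_0\in\bar{\mathcal X}_f,\text{ all seeds and all measurements.}\end{aligned} \tag{8}$$
For the next $N$ steps it applies, with a fresh seed, a feasible policy whose value is within $1$ of the infimum. Rounding leaves finitely many possible sets $\Theta_N$, so this choice is measurable. Call the resulting controller $\hat\pi$, and write
$$\rho_T=\frac{\log\log T}{\log T}.$$

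**Theorem 2 (Adaptive SMPC).** *Let Assumption 1 hold.*

*(a) Problem (8) is always feasible, and $\hat\pi$ is safe. Moreover, with probability at least $1-\delta$, simultaneously for all $N$, the constraints (2) hold throughout block $N$ conditionally on the history before that block.*

*(b) If $g_j\perp\mathcal S$ for all $j$, then for every $\theta\in\Theta$,*
$$J_T(\hat\pi,\theta)-J_T^*(\theta)=o(T).$$

*(c) If $g_j\perp\mathcal S$ for all $j$ and $\kappa=\min_j\kappa(g_j)$, then for every $\Lambda$,*
$$\sup_{\theta\in\Theta}\big[J_T(\hat\pi,\theta)-J_T^\Lambda(\theta)\big]\le O(T\rho_T^\kappa).$$
*The constant also depends on $\Lambda$ and $\delta$. The controller does not use $\Lambda$.*

## 6. Limits of Safe Adaptation

The **setpoint problem** for a direction $g$ has one constraint $\Pr(g^Tx_t>h)\le\alpha$ and the cost $(g^Tx-h-1)^2$. Its target lies beyond the constraint, so caution is costly. Besides Assumption 1, we require two nondegeneracy conditions:

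- The noise reaches the constraint: $g^TA^kG\ne0$ for some $k$.
- The input can reach the target: $g^T(I-A)^{-1}B\bar u=h+1$ for some $\bar u\in\mathcal U$.

**Theorem 3 (Lower bounds).** *For each setpoint problem there is $c>0$ such that, for all large $T$, all $\Lambda$ and every safe controller $\pi$,*
$$\sup_{\theta\in\Theta}\big[J_T(\pi,\theta)-J_T^\Lambda(\theta)\big]\ge\begin{cases}cT\rho_T&\text{always},\\ cT\sqrt{\rho_T}&\text{if }g^T\Delta g\ne0\text{ for some }\Delta\in\mathcal N,\\ cT&\text{if }g\not\perp\mathcal S.\end{cases}$$
*In the last case, one model $\theta$ works for all large $T$ and all $\pi$.*

Thus a safe controller with sublinear regret on the setpoint problem exists if and only if $g\perp\mathcal S$. Theorems 2 and 3 also give its minimax regret against regular policies:

| Plant | Constraint directions | Minimax regret |
|---|---|---|
| Any | Measured outputs, $g\in\operatorname{im}C^T$ | $\asymp T\rho_T$ |
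| $\mathcal N=\{0\}$ | All | $\asymp T\rho_T$ |
| $\mathcal N\ne\{0\}$, $\mathcal S=\{0\}$ | Almost all | $\asymp T\sqrt{\rho_T}$ |
| $\mathcal S\ne\{0\}$ | All $g\not\perp\mathcal S$ | $\asymp T$ |

**Remark 1.** The lower bounds hold for every $a_v>0$, however small. The two models in each construction share their sensor noise distribution, so revealing that distribution would not improve these orders.

**Remark 2.** The bounds do not match when $g\perp\mathcal S$, $\kappa(g)=1/2$, and $g^T\Delta g=0$ for all $\Delta\in\mathcal N$. These directions form a null set. For them we only show that the order lies between $T\rho_T$ and $T\sqrt{\rho_T}$.

## 7. Case Study: DC-DC Converter

The converter model used by Stamouli et al. [2022] has $G=I$ and
$$A=\begin{bmatrix}1&0.0075\\-0.143&0.996\end{bmatrix}.$$
Both eigenvalues have modulus about $0.9985$, so Assumption 1 holds for the sensors below when $a_w$ is small enough.

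Whenever $G=I$, we have $\mathcal S=\mathcal V_1=\ker C$. The learnable constraints are then exactly those on measured outputs. With $C=[1\ \ 0]$, a setpoint problem for the first state has minimax regret of order $T\rho_T$, and one for the second state has linear regret. Adding a noisy sensor for the second state gives $\mathcal N=\{0\}$ and the order $T\rho_T$ in every direction.

The intermediate order occurs with three states. Take
$$A=\begin{bmatrix}0&1&0\\0&0&1\\\tfrac12&0&0\end{bmatrix},\quad G=\begin{bmatrix}1&2\\1&1\\2&1\end{bmatrix},\quad C=[1\ \ 0\ \ 0],\quad \Delta=\begin{bmatrix}0&0&0\\0&3&1\\0&1&3\end{bmatrix}.$$
The space $\operatorname{im}G\cap\ker C$ is spanned by $(0,1,3)$. Its image $(1,3,0)$ under $A$ lies in neither $\operatorname{im}G$ nor $\ker C$, so $\mathcal S=\{0\}$. Also $C\Delta=0$ and $\Delta-A\Delta A^T=G\operatorname{diag}(1,-1)G^T$, so $\Delta\in\mathcal N$.

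Every constraint on this plant is therefore learnable, although the output autocovariances do not even determine the noise covariance. Each unmeasured direction has $g^T\Delta g>0$, so its setpoint problem has minimax regret of order $T\sqrt{\rho_T}$.

## 8. Conclusion and Future Work

Under Assumption 1, chance constraints can be enforced from noisy outputs alone. The subspace $\mathcal S$ decides whether this can be done at vanishing extra cost per step, and covariance identifiability separates two logarithmic rates.

Four questions remain open: unstable plants, uniform rates against irregular policies, the exceptional directions of Remark 2, and tractable approximations of the infinite-dimensional problem (8).

## Appendix A. Proofs

### A.1. Proof of Lemma 1

**Two equations for $\Phi$.** Expanding the exponential shows that $\mathbb E[Y_0^\beta e^{\xi^TY_0}]$ differs between the models by at most $\eta e^{\|\xi\|_1}$. Also $\mathbb Ee^{\xi^TY_0}\ge1$ by Jensen's inequality. Hence $K_Y-K_Y'$ and each of its derivatives are negligible.

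The vector $\hat e_0-e_0$ is independent of $(e_0,v_0)$. This gives a form of the identity of Kotlarski [1967]:
$$\frac{\mathbb E[z_0e^{\lambda^T\hat e_0}]}{\mathbb E[e^{\lambda^T\hat e_0}]}=C\nabla K_e(\lambda).$$
The left side is a rescaled partial gradient of $K_Y$. Thus $C\nabla\Phi$ and its derivatives are negligible. By integration, so is $\Phi(C^T\xi)$. Since $K_v(\xi)=K_z(\xi)-K_e(C^T\xi)$, so is $K_v-K_v'$.

Stationarity gives $K_e(\lambda)=K_e(A^T\lambda)+K_w(G^T\lambda)$. Consequently,
$$\Phi(\lambda)-\Phi(A^T\lambda)\ \text{ depends only on }G^T\lambda. \tag{9}$$

**Directions orthogonal to $\mathcal S$.** Let $\mathcal I$ be the set of real polynomials $q$ for which $q(\partial)\Phi$ and each of its derivatives are negligible. It is an ideal that depends only on the known data, and it contains the entries of $Cx$. Its complex zero set $\mathcal Z$ therefore lies in $\ker C$. In this step all subspaces are complexified.

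Let $f$ be a real linear form vanishing on $\operatorname{im}G$. Then $f(\partial)$ annihilates the function in (9). For every polynomial $q$, the chain rule gives
$$fq\in\mathcal I\iff(fq)\circ A\in\mathcal I.$$
For $q\in\mathcal I$, apply this to $q$ and to $q\circ A^{-1}$. For $x\in\mathcal Z$ we obtain $f(Ax)q(Ax)=0$ and $f(x)q(A^{-1}x)=0$. Hence
$$Ax\notin\operatorname{im}G\ \Rightarrow\ Ax\in\mathcal Z,\qquad x\notin\operatorname{im}G\ \Rightarrow\ A^{-1}x\in\mathcal Z.$$

Let $0\ne x\in\mathcal Z$. By observability, $n$ consecutive points of its orbit cannot all lie in $\ker C$. So there are smallest integers $k\ge0$ and $k'\ge1$ with $A^{-k}x\in\operatorname{im}G$ and $A^{k'}x\in\operatorname{im}G$, and the points $A^{-k}x,\dots,A^{k'-1}x$ lie in $\mathcal Z$. Thus $A^{-k}x\in\mathcal V_{k+k'}$, and $x\in\mathcal S$.

If $g\perp\mathcal S$, the form $g^Tx$ therefore vanishes on $\mathcal Z$. By Hilbert's Nullstellensatz, $(g^Tx)^r\in\mathcal I$ for some $r$. So $\Phi(\tau g)$ differs negligibly from its Taylor polynomial $P$ of degree $r-1$. This polynomial has no constant or linear term, because the noises are centered.

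Bounded noise gives $\Phi(\tau g)=O(|\tau|)$. Hence $P=O(\log(1/\eta))$ on $|\tau|\le c\log(1/\eta)$. Equivalence of norms on polynomials of fixed degree gives the coefficient bounds.

**The case $\kappa(g)=1$.** We have already treated $g\in\operatorname{im}C^T$. Suppose $\mathcal N=\{0\}$. Call a homogeneous polynomial $H$ *hidden* if $C\nabla H=0$ and $H$ satisfies (9). The hidden quadratics are the forms $\lambda^T\Delta\lambda$ with $\Delta\in\mathcal N$, so they vanish.

We claim that a nonzero hidden $H$ of degree $j\ge3$ yields one of degree $j-1$. For real $s$ near $1$, let $\mu(s)=(I-sA^T)^{-1}C^T\xi$. By observability these vectors span $\mathbb R^n$ as $s$ and $\xi$ vary. Fix $\xi$ such that $H_s=\partial_{\mu(s)}H$ is not identically zero in $s$.

Clearly $C\nabla H_s=0$. Since $\mu=C^T\xi+sA^T\mu$, we also have $H_s=s\,\partial_{A^T\mu}H$. Differentiating (9) along $\mu$ then shows that $H_s(\lambda)-s^{-1}H_s(A^T\lambda)$ depends only on $G^T\lambda$. Divide by the highest power of $s-1$ that divides $H_s$, and let $s\to1$. The limit is a nonzero hidden polynomial of degree $j-1$, as claimed.

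It follows that $H\mapsto C\nabla H$ is injective on the homogeneous solutions of (9) of each degree $j\ge2$. Each homogeneous Taylor term of $\Phi$ solves (9), and its image under this map has negligible coefficients. So the term itself has negligible coefficients. Thus $P$ is negligible and can be replaced by zero. ∎

### A.2. Proof of Lemma 2

We use two classical facts about an entire function $f$.

- **Two-constants theorem.** If $|f|\le\epsilon\le1$ on $[-1,1]$ and $|f|\le D$ on the unit disc, with $D\ge1$, then $|f(i/2)|\le\epsilon^{1/3}D$. The exponent is valid because the diameter of the half-disc has harmonic measure greater than $1/3$ at $i/2$.
- **Cartan's minimum modulus theorem** [Levin, 1996, Lecture 11]. If $|f(0)|=1$ and $|f|\le D$ on $|s|\le2e$, then for each small $\gamma>0$, we have $\log|f|\ge-M(\gamma)\log D$ on $|s|\le1$, outside discs whose radii sum to at most $\gamma$.

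A *path from $\lambda$* is a sequence
$$\lambda_0=\lambda+C^T\xi_0,\qquad\lambda_k=A^T\lambda_{k-1}+C^T\xi_k,$$
with finitely many nonzero $\xi_k$. Put $\psi(\lambda)=\mathbb E_\theta e^{i\lambda^TGw_0}$. The *value* of the path is
$$\Pi=\prod_{k\ge0}\psi(\lambda_k)=\mathbb E_\theta\exp\Big(i\lambda^Te_0+i\sum_k\xi_k^TCe_{-k}\Big).$$
The path is *short* if $\xi_k=0$ for $k>n+1$.

**Short paths.** First use real exponentials in place of the imaginary ones. The logarithm of the ratio of the values under $\theta$ and $\theta'$ is then
$$\sum_{k\ge0}\big[\Phi(\lambda_k)-\Phi(A^T\lambda_k)\big]=\Phi(\lambda)+\sum_{k\le n+1}\big[\Phi(\lambda_k)-\Phi(\lambda_k-C^T\xi_k)\big].$$
The last sum is negligible by Lemma 1. Let $\Gamma,\tilde\Gamma$ be the values of two short paths from the same $\lambda$. It follows that the real-exponential versions of
$$\Gamma\tilde\Gamma'-\Gamma'\tilde\Gamma\qquad\text{and, for }\lambda=\tau g,\qquad\Gamma-e^{P(i\tau)}\Gamma' \tag{10}$$
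are negligible.

These expressions are entire in the path parameters. For complex parameters of size $O(\Omega)$ they are bounded by $e^{O(\Omega)}$, with constants independent of the small constant $c$ in $\Omega$. Apply the two-constants theorem to a scalar multiplying all parameters. For $c$ small, the expressions (10) themselves have modulus at most $\eta^{c_1}$ at real parameters of size $O(\Omega)$, where $c_1>0$ does not depend on $c$. The same argument bounds the difference of the characteristic functions of $v_0$ by $\eta^{c_1}$.

**Long paths.** Take the path given by $\lambda$ and $\xi_0,\dots,\xi_d$. Stability gives $\|\lambda_k\|=O(\Omega)$. For (3), let $(a,a')=(\varphi(\lambda),\varphi'(\lambda))$. For (4), let $(a,a')=(e^{P(i\tau)},1)/\max\{1,|e^{P(i\tau)}|\}$. In both cases $|a|,|a'|\le1$, and (10) gives $|\Gamma a'-\Gamma'a|\le\eta^{c_1}$ for short paths from $\lambda$. We claim that
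$$|\Pi a'-\Pi'a|\le2e^{-\Omega}. \tag{11}$$

This is immediate if $|\Pi|,|\Pi'|\le e^{-\Omega}$. By symmetry, assume $|\Pi|>e^{-\Omega}$. Then $|\psi(\lambda_k)|>e^{-\Omega}$ for every $k$.

For each $k\le d$, we construct a short path starting at $\lambda_k$ whose value is not too small. By observability, some path from $\lambda_k$ reaches zero in $n$ steps, with parameters of size $O(\Omega)$. Interpolate linearly between this path, at $s=0$, and the next $n$ steps of the given path, at $s=1$. Set all later parameters to zero. The resulting value is
$$\varphi(s\lambda_{k+n})\prod_{j=0}^{n-1}\psi(\lambda_{k+j}(s)).$$

Each of these $n+1$ factors is entire in $s$, is bounded by $e^{O(\Omega)}$ on $|s|\le7$, and has modulus at least $e^{-\Omega}$ at $s=0$ or at $s=1$. By Cartan's theorem, its modulus is at least $e^{-O(\Omega)}$ on $[0,1]$, outside a set of measure less than $1/(n+1)$. Some $s$ therefore gives a short path whose value satisfies $|\Gamma_k|\ge e^{-O(\Omega)}$.

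Put $r_k=\Gamma_k'/\Gamma_k$, and let $\epsilon$ stand for a bound of the form $\eta^{c_1}e^{O(\Omega)}$. Both $\Gamma_k$ and $\psi(\lambda_k)\Gamma_{k+1}$ are values of short paths from $\lambda_k$. So (10) gives
$$|\psi'(\lambda_k)r_{k+1}-\psi(\lambda_k)r_k|\le\epsilon.$$
The tail products $\Pi_k=\prod_{j\ge k}\psi(\lambda_j)$ satisfy
$$\Pi_k'-r_k\Pi_k=\psi'(\lambda_k)\big(\Pi_{k+1}'-r_{k+1}\Pi_{k+1}\big)+\big(\psi'(\lambda_k)r_{k+1}-\psi(\lambda_k)r_k\big)\Pi_{k+1}.$$
Since $\Pi_d$ is the value of a short path from $\lambda_d$, we have $|\Pi_d'-r_d\Pi_d|\le\epsilon$. Backward induction gives $|\Pi'-r_0\Pi|\le(d+1)\epsilon$.

Finally, $\Gamma_0$ is the value of a short path from $\lambda$, so $|a'-r_0a|\le\epsilon$. The left side of (11) is thus at most $(d+2)\epsilon$, which is below $e^{-\Omega}$ for $c$ small.

The function $\Psi$ equals $\Pi$ times $d+1$ values of the characteristic function of $v_0$. These factors add at most $(d+1)\eta^{c_1}\le e^{-\Omega}$ to the error. This proves (3) and (4). ∎

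### A.3. Proof of Theorem 1

We use Fourier smoothing. Regard each coordinate of $(Z,g^Te_0)$ as a point on a circle of fixed length, large enough that perturbations of size one cause no wrap-around.

Given a function $\hat k$, form the trigonometric polynomial with Fourier coefficients $\hat k(\tau)$ at the circle's frequencies $|\tau|\le\Omega$. Call $\hat k$ a *kernel* if this polynomial is within $O(\Omega^{-3})$ in $L^1$ of a probability density supported within $O(\varepsilon)$ of zero.

For $\sigma=M\sqrt{\log\Omega}/\Omega$ with $M$ large, $e^{-\sigma^2\tau^2/2}$ is a kernel. Indeed, the omitted coefficients and the Gaussian mass beyond $3\sigma\sqrt{\log\Omega}$ both total $O(\Omega^{-3})$. Use this kernel under both models for every coordinate of $Z$. If $\kappa(g)=1$, use it for $g^Te_0$ as well.

If $\kappa(g)=1/2$, take instead $\sigma^2=M/\Omega$ for that coordinate, with $M$ so large that $|P(i\tau)|\le\sigma^2\tau^2/4$ on $|\tau|\le\Omega$. Use $e^{-\sigma^2\tau^2/2}$ under $\theta$ and $e^{P(i\tau)-\sigma^2\tau^2/2}$ under $\theta'$. The first is a kernel as before. For the second, write $P(\tau)=p_2\tau^2+P_3(\tau)$ and compare it with
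$$e^{-(\sigma^2+2p_2)\tau^2/2}\sum_{m=0}^{20}\frac{P_3(i\tau)^m}{m!}. \tag{12}$$
For $|\tau|\le\Omega^{0.55}$ we have $P_3(i\tau)=O(\Omega^{-0.35})$, so the two functions differ by $O(\Omega^{-7})$. Higher frequencies contribute less than any power of $1/\Omega$ to either Fourier series.

Expression (12) is the Fourier transform of a Gaussian density with variance of order $1/\Omega$, multiplied by $1+q(\sqrt\Omega\,x)$. Here $q$ is a real polynomial of bounded degree with coefficients $O(\Omega^{-1/2})$. For a large constant $M'$, this function is positive on $|x|\le M'\sqrt{\log\Omega/\Omega}$ and has absolute mass $O(\Omega^{-3})$ elsewhere. Its integral is one. So the second function is a kernel too.

Convolve the two laws of $(Z,g^Te_0)$ with their trigonometric polynomials. The results have at most $(M\Omega)^{p(d+1)+1}=e^{o(\Omega)}$ nonzero Fourier coefficients. By (4), corresponding coefficients differ by at most $3e^{-\Omega}$. Their $L^1$ distance is therefore at most $e^{-\Omega/2}$.

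Replacing the polynomials by the nearby probability densities adds $O((d+1)\Omega^{-3})$. Thus, after perturbations of size $O(\varepsilon)$ in each coordinate, the two laws are within $\varepsilon$ in total variation. The perturbations change $F+g^Te_0$ by $O(L\varepsilon)$, which proves (5).

For (6), note that $\varphi(\lambda)=1+O(\|\lambda\|^2)$ and
$$\Psi(\lambda,\xi)=\Psi(0,\xi)+i\lambda^T\mathbb E[e_0e^{i\xi^TZ}]+O(\|\lambda\|^2).$$
Apply (3) at $\lambda=0$ and at coordinate vectors of length $e^{-\Omega/2}$. Both $\mathbb Ee^{i\xi^TZ}$ and $\mathbb E[e_0e^{i\xi^TZ}]$ then differ between the models by $O(e^{-\Omega/2})$. These are the Fourier coefficients of the law of $Z$ and of the bounded vector measure $\mathbb E[e_0;Z\in\cdot\,]$. The same smoothing, applied to these measures and integrated against $F$, gives (6). ∎

### A.4. Proof of Lemma 3

Every monomial is $1$-Lipschitz in the maximum norm on $[-1/2,1/2]^{p+n}$. By stability, changing one noise vector changes an unrounded empirical moment by $O(1/t_N)$. For noise before time $0$, this bound also decays geometrically. The squares of the bounds sum to $O(1/t_N)$.

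McDiarmid's bounded differences inequality therefore bounds the probability of a deviation $r$ by $2e^{-ct_Nr^2}$. A union bound over at most $(1+\log_2t_N)^{p+n}$ monomials proves the first claim, with rounding absorbed in $M_0$.

Moments of degree above $\log_2t_N$ have modulus at most $1/t_N$. So all moments of two models satisfying (7) differ by $O(\sqrt{\log(N/\delta)}/N)$, which is eventually below $N^{-1/2}$. ∎

### A.5. Proof of Theorem 2

We first show how to make an almost feasible policy feasible. A *plan* is a policy $u^\circ$ for $N$ steps. Let $\bar x^\circ$ be its nominal response from $\bar x^\circ_0=0$.

**Lemma 4.** *Let $\varepsilon$ be small and $N\ge\varepsilon^{-2}$. Every plan has a modification, independent of the noise model, with the following properties for all $\bar x_0\in\bar{\mathcal X}_f$. It always ends with $\bar x_N\in\bar{\mathcal X}_f$. It increases the expected cost by $O(N\varepsilon)$. Finally, if*
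$$\Pr\big(g_j^T(\bar x_k^\circ+e_k)>h_j+\varepsilon\big)\le\alpha_j+\varepsilon\qquad\text{for all }j\text{ and }1/\varepsilon\le k\le N, \tag{13}$$
*then it violates constraint $j$ with probability at most $\alpha_j-\varepsilon$ at every $k\le N$.*

*Proof.* With probability $2\varepsilon/\min_j\alpha_j$, apply zero input throughout. Otherwise apply $u_k=\beta_ku_k^\circ$, where
$$\beta_k=\min\{1-M_1\varepsilon,\ (\varepsilon k-1)_+,\ (\varepsilon(N-k)-1)_+\}.$$
Nominal states are uniformly bounded. The initial and final stretches of zero input therefore give $\bar x_k\in\bar{\mathcal X}_f$ for $k\le1/\varepsilon$ and for $k=N$. For $k\ge1/\varepsilon$,
$$\bar x_k-\beta_k\bar x_k^\circ=A^k\bar x_0+\sum_{l<k}A^{k-1-l}B(\beta_l-\beta_k)u_l^\circ=O(\varepsilon),$$
with a constant independent of $M_1$.

Let $s>0$ be the smallest slack in Assumption 1. If $g_j^T(\bar x_k^\circ+e_k)\le h_j+\varepsilon$, then
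$$g_j^Tx_k\le\beta_k(h_j+\varepsilon)+(1-\beta_k)(h_j-s)+O(\varepsilon)\le h_j$$
for $M_1$ large. Zero input causes no violation, so the risk is at most $(1-2\varepsilon/\alpha_j)(\alpha_j+\varepsilon)\le\alpha_j-\varepsilon$. The cost bound holds because $\beta_k=1-O(\varepsilon)$ at all but $O(1/\varepsilon)=O(N\varepsilon)$ steps. ∎

**Part (a).** Zero input is feasible for (8), and the terminal constraint gives $\bar x_{t_N}\in\bar{\mathcal X}_f$ for all $N$. Condition on all noises and seeds before time $t_N$. This fixes $\Theta_N$, $\bar x_{t_N}$ and $e_{t_N}\in\mathcal E$, and leaves the later noises unchanged in law.

If $\theta\in\Theta_N$, the conditional risk in the block is at most $\alpha_j-\delta_N$. This event fails with probability at most $\delta_N$, which proves (2). The simultaneous statement follows from $\sum_N\delta_N=\delta$.

For the remaining parts, write $\bar J$ for expected reduced costs. Regret is unchanged by this substitution. Let $V_N$ be the value of (8). On the event of Lemma 3, the conditional reduced cost of block $N$ is at most $V_N+1$. The complementary event contributes $O(N\delta_N)=O(1)$. The incomplete last block before $T$ contributes $O(\sqrt T)$. It thus suffices to bound $V_N$ on that event for large $N$.

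Take $\eta=N^{-1/2}$ in Theorem 1, with one $\Omega$ for all constraints, and put $\varepsilon_N=(\log\Omega/\Omega)^\kappa$. We apply (6) to costs through the identity
$$\bar\ell=\ell(\bar x,u)+2(\bar x-x_{\rm target})^TQe.$$

**Part (b).** Fix a small $\varepsilon$, a horizon $H\ge\varepsilon^{-2}$, and any policy $\pi$ that is feasible under $\theta$ up to time $H$. The law of $(\zeta,z_0,\dots,z_H)$ does not depend on the policy. Approximate each $\pi_k$ in $L^1$ of this law by a Lipschitz function of the same arguments, and project it onto $\mathcal U$. This gives a Lipschitz plan that satisfies the inequalities (13) under $\theta$ with tolerance $\varepsilon/2$, and whose cost is within $\varepsilon$ of that of $\pi$.

In block $N$, apply zero input for $\lceil\sqrt N\rceil$ steps. Then run the modification from Lemma 4 on consecutive windows of length $H$, and apply zero input in the leftover steps.

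After the wait, the errors and purified outputs are within $o(1)$ of their stationary versions, uniformly over $e_0\in\mathcal E$. The horizon $H$ and the Lipschitz constant are fixed. Hence, for large $N$, Theorem 1 gives (13) in each window for every $\theta'\in\Theta_N$. It also shows that the plan's reduced cost changes by $o(1)$. Therefore
$$V_N/N\le\bar J_H(\pi,\theta)/H+O(\varepsilon)+o(1).$$
It follows that $\limsup_TJ_T(\hat\pi,\theta)/T\le\liminf_HJ_H^*(\theta)/H$. Safety gives $J_T(\hat\pi,\theta)\ge J_T^*(\theta)$, and (b) follows.

**Part (c).** Constants may now depend on $\Lambda$ and $\delta$. Let $\pi$ be $\Lambda$-regular and feasible under $\theta$ up to time $T$. Consider a block that ends by time $T$, so that $N^2\le2T$. Among $\lfloor T/N\rfloor$ disjoint segments of length $N$, one has expected reduced cost at most $(N/T)\bar J_T(\pi,\theta)+O(1)$. If it starts at time $s$, use the plan
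$$u_k^\circ=\pi_{s+k}(\zeta,0,\dots,0,z_0,\dots,z_k).$$

Let $d=\lceil\log^2\Omega\rceil$ and $k\ge2d$. Let $F_k$ be the pair $(\bar x_{s+k},u_{s+k})$ that $\pi$ produces when all but the last $d+1$ measurements are replaced by zero. For each seed, $F_k$ is bounded and $O(1)$-Lipschitz in the maximum norm.

By stability and fading memory, the pairs produced by $\pi$ and by the plan are each within $O(\varepsilon_N)$ of $F_k$, evaluated at their own last $d+1$ measurements. Replacing the block's initial error by a stationary one changes those measurements and $e_k$ by $O(\varepsilon_N)$.

Apply Theorem 1 for each seed, and average. For every $\theta'\in\Theta_N$ and $e_0\in\mathcal E$, the plan satisfies (13) with $\varepsilon=M\varepsilon_N$. Its reduced cost is within $O(N\varepsilon_N+d)$ of that of the segment. For large $N$ we have $1/\varepsilon\ge2d$, $N\ge\varepsilon^{-2}$ and $\delta_N\le\varepsilon$. Lemma 4 then gives
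$$V_N\le(N/T)\bar J_T(\pi,\theta)+O(N\varepsilon_N).$$
Since $\sum_{N\le\sqrt{2T}}N\varepsilon_N=O(T\rho_T^\kappa)$, summing over blocks and taking the infimum over $\pi$ proves (c). ∎

### A.6. Proof of Theorem 3

Write $X=g^Te_t$. In every model below, the sensor noise has an independent summand that is uniform on $[-a_v/2,a_v/2]^p$. Shifting the output sequence by a vector then changes its law, in total variation, by at most a constant times the $\ell^1$ norm of the shift.

**Lemma 5.** *Fix $c\in(0,1)$ and $M$. Suppose $\theta_0,\theta_1$ are such models, that both satisfy $\mathbb E\|w_0\|^2\le Mb^2$, and that*
$$\Pr\nolimits_0(X>b)\le b^{1+c},\qquad\Pr\nolimits_1(X>(1+c)b)\ge b^{1-c}. \tag{14}$$
*Suppose also that their laws of $(z_0,\dots,z_T)$ are within $b^2$ in total variation. If $b$ is below a threshold independent of $T$, every safe controller satisfies*
$$J_T(\pi,\theta_0)-J_T^\Lambda(\theta_0)\ge\tfrac12(1-\alpha)cbT-O(\sqrt T).$$

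*Proof.* Fix $t<T$ and let $m=g^T\bar x_t-h$, a bounded function of the seed and the outputs. All terms $o(b)$ below are uniform in $t$, $T$ and $\pi$.

Let $\tilde X$ be the part of $X$ driven by the last $O(\log(1/b))$ process noise vectors, chosen so that $|X-\tilde X|\le b^2$. Deleting these vectors shifts the outputs by $O(b\log(1/b))$ in expected $\ell^1$ norm. So the law of $(m,\tilde X)$ is within $O(b\log(1/b))$ in total variation of the product of its marginals.

By Cauchy–Schwarz, $\mathbb E[f(m)X]=o(b)$ for bounded $f$. Hence $\mathbb E\ell=\mathbb E(m-1)^2+o(b)$ under both models, and $\mathbb E_0\ell=\mathbb E_1\ell+o(b)$.

Now work under $\theta_1$. Put $D=m+X$, $b'=(1+c/2)b$ and $\chi=(D-1)^2-\mathbf 1\{D\le0\}$. Then $\chi\ge\max\{0,-2D\}$, and $\chi\ge1/4$ when $0<D\le1/2$. Consider three events.

- The event $m\le-b'$ contributes at least $2b'\Pr(m\le-b')-o(b)$ to $\mathbb E\chi$.
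- Let $q=\Pr(-b'<m\le1/4)$. By (14) and near independence, this event occurs together with $0<D\le1/2$ with probability at least $qb^{1-c}-O(b\log(1/b))$. If $q\ge b^{c/2}$, its contribution exceeds $2b'$. Otherwise $2b'q=o(b)$. In both cases it contributes at least $2b'q-o(b)$.
- Safety gives $\Pr(m>1/4)\le\alpha+\Pr(X\le-1/4)\le\alpha+O(b^2)$.

Since $\Pr(D\le0)\ge1-\alpha$, we obtain
$$\mathbb E_0\ell\ge(1-\alpha)(1+2b')-o(b).$$

For comparison, choose one of two constant inputs at random. With probability $\alpha-b^{1+c}$, use the steady-state level $g^T\bar x=h+1$. Otherwise use the level $h-b$. Under $\theta_0$, the steady-state risk is at most $\alpha$, and the cost per step is $(1-\alpha)(1+2b)+o(b)$. Lemma 4 with $\varepsilon=T^{-1/2}$ turns this into a feasible open-loop policy at extra cost $O(\sqrt T)$. Subtracting the two costs proves the lemma. ∎

**The case $g\not\perp\mathcal S$.** Choose $a\in\mathcal V_l$ with $g^TA^ka\ne0$ for some $k<l$. Scale it so that
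$$\sum_{k\ge l}|g^TA^ka|<1<\sum_{k\ge0}|g^TA^ka|.$$
Let $\omega_t$ be independent random signs. Take $Gw_t=b\omega_tA^la$ under $\theta_0$ and $Gw_t=b\omega_ta$ under $\theta_1$, with uniform sensor noise.

The two output laws coincide. Under $\theta_0$ we always have $X\le b$. Under $\theta_1$, for small $c$, the probability that $X>(1+c)b$ is a positive constant independent of $b$. Lemma 5 with a fixed small $b$ gives linear regret.

**Truncation.** The other two constructions use Gaussian vectors with variance of order $\sigma^2=c_2/\log T$, conditioned to lie in a fixed cube. For small $c_2$, conditioning changes each law by $O(T^{-3})$. Noise before time $-T$ has an exponentially small expected effect on $X$ and on the outputs. We may therefore compute with untruncated Gaussians and ignore that early noise. This costs $O(T^{-2})$ in probabilities and an exponentially small shift of thresholds.

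**The case $g^T\Delta g\ne0$.** We may assume $g^T\Delta g>0$. Write $\Delta-A\Delta A^T=G(\Sigma_1-\Sigma_0)G^T$ with $\Sigma_0,\Sigma_1\succ0$. Under $\theta_i$, take $w_t$ Gaussian with covariance $\sigma^2\Sigma_i$, and uniform sensor noise.

The covariances of $e_t$ differ by $\sigma^2\Delta$. Since $C\Delta=0$, the Gaussian processes $Ce_t$ have the same law. The variances of $X$ are $\sigma^2s_0^2$ and $\sigma^2s_1^2$, with $0<s_0<s_1$.

Choose $s\in(s_0,s_1)$ and $b=s\sigma\sqrt{2\log(1/\sigma)}$. The probabilities in (14) are $b^{s^2/s_0^2+o(1)}$ and $b^{(1+c)^2s^2/s_1^2+o(1)}$. So (14) holds for small $c$. Since $b\asymp\sqrt{\rho_T}$, Lemma 5 gives the claim.

**The general bound.** We use moment matching, as in Wu and Yang [2020], with a pair of laws designed to have different tails. Choose $a$ with $\|a\|_\infty\le a_w/2$ and $\gamma_*=g^TA^{k_*}Ga>0$ for some $k_*$. Put
$$\gamma=\sum_{k\ge0}|g^TA^kGa|,\qquad\vartheta=\frac{\gamma_*}{40\gamma},\qquad K=\lceil M\log T\rceil,$$
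$$J=\Big\lfloor\frac{\log K}{2\log(2/\vartheta)}\Big\rfloor,\qquad r=\frac{c_3J}{K},$$
with $M$ large and $c_3$ small. Let $\mathsf T_k$ denote the Chebyshev polynomials.

*Matching $J$ moments.* Let $l_0,\dots,l_J$ be the Lagrange weights that extrapolate from the nodes $x_j=\vartheta r\cos(j\pi/J)$ to the point $r$. Their signs alternate, so
$$\sum_jl_j=1,\qquad\sum_j|l_j|=\mathsf T_J(1/\vartheta)\in[\vartheta^{-J},\sqrt K].$$
With $W=\sum_jl_j^+$, the probability measures
$$\nu_0=\frac1W\sum_jl_j^+\delta_{x_j},\qquad\nu_1=\frac1W\Big(\delta_r+\sum_jl_j^-\delta_{x_j}\Big)$$
have equal moments up to order $J$.

*Matching $K$ moments.* For complex $|s|\le1$, we have $|\mathsf T_k(s)|\le e^{k|\arcsin s|}\le e^{2k|s|}$. Apply Cauchy's estimate on $|s|=J/K$. For $k\le K$, it shows that $\mathsf T_k$ is within $(e^2c_3)^J\le K^{-6}$ of its degree-$J$ Taylor polynomial on $[-r,r]$. Hence $q_k=\int\mathsf T_k\,d(\nu_1-\nu_0)=O(K^{-6})$.

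Let $q$ be the signed measure with density $2\sum_{k=1}^Kq_k\mathsf T_k$ with respect to the arcsine law on $[-1,1]$. It has total mass zero and total variation $O(K^{-5})$, and $\int\mathsf T_k\,dq=q_k$ for $1\le k\le K$. Normalizing $\nu_0+q^+$ and $\nu_1+q^-$ gives laws $\mu_0,\mu_1$ with equal moments up to order $K$.

For large $T$, the law $\mu_1$ has an atom at $r$ of mass between $K^{-1/2}/2$ and $\vartheta$. Apart from this atom, both laws put mass $O(K^{-5})$ outside $[-\vartheta r,\vartheta r]$. Their common mean $\bar\omega$ satisfies $|\bar\omega|\le2\vartheta r$.

*Tails.* Under $\theta_i$, let $w_t=a(\omega_t-\bar\omega)$ with $\omega_t\sim\mu_i$. Put $b=\gamma_*r/2$, so that $b\asymp\rho_T$ and $\mathbb E\|w_t\|^2=O(b^2)$.

Under $\theta_0$, the variable $X$ is at most $3\gamma\vartheta r<b/2$ plus a nonnegative term of mean $O(K^{-5})$. Hence $\Pr_0(X>b)=O(K^{-4})$.

Under $\theta_1$, we have $\mathbb E|\omega_t-\bar\omega|\le5\vartheta r$. By Markov's inequality, the terms of $X$ other than term $k_*$ sum to at most $10\gamma\vartheta r=\gamma_*r/4$ in modulus, with probability at least $1/2$. Term $k_*$ is independent of them and is at least $0.95\gamma_*r$ at the atom. Therefore $\Pr_1(X\ge1.4b)\ge K^{-1/2}/4$. So (14) holds with $c=1/4$.

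*Indistinguishability.* Add to the uniform sensor noise a Gaussian summand with covariance $\sigma^2I$, truncated to $[-a_v/2,a_v/2]^p$. Change the laws of the variables $\omega_s$, $|s|\le T$, one at a time. Given all other process noises and the uniform summands, each $\omega_s$ shifts a Gaussian vector along a fixed impulse response of bounded Euclidean norm.

Each change thus compares two mixtures of $N(x,1)$. The mixing laws have $K$ equal moments and are supported on $|x|\le D_0$, where $D_0=O(\sqrt{\log T})$. Expanding in Hermite polynomials and applying Cauchy–Schwarz bounds their total variation distance by
$$\Big(\sum_{j>K}\frac{D_0^{2j}}{j!}\Big)^{1/2}\le2^{-K},$$
provided $K\ge20D_0^2$. For $M$ large, the output laws are therefore within $O(T2^{-K}+T^{-2})\le b^2$. Lemma 5 gives regret at least $cT\rho_T$. ∎
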